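# The critical growth exponent for parabolic boundary control with blow-up: solvability and convergence of an SQP–method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a box-constrained quadratic tracking problem for a heat equation in a smooth bounded domain of dimension $n\ge2$. The boundary flux is bounded below and grows like $w^m$, $m>1$, so that states may blow up. For $m\le (n+1)/(n-1)$ we bound the maximum of the state by the residual of the first order optimality condition. Consequently, every feasible problem has a solution with bounded state. A safeguarded SQP method then approaches stationary points from every feasible start, quadratically under a second order condition. For every larger $m$ there is an open set of initial states for which, with a suitable horizon and large control cost, the problem is feasible but has no stationary point.

**AMS subject classification.** 49J20, 49K20, 49M15, 35B44, 35K60.

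**Keywords.** Optimal control, nonlinear boundary condition, blow-up, critical exponent, a priori estimate, sequential quadratic programming.

## 1 Introduction

This paper is concerned with the following control problem, whose state equation need not be solvable up to the final time.

(P) Minimize

$$J(u)=\frac12\int_0^T\!\!\int_\Gamma\{(w-q)^2+\lambda u^2\}\,dS\,dt \tag{1.1}$$

subject to

$$w_t=\Delta w-w\ \text{ in }\Omega,\qquad w(0)=w^0,\qquad \partial_\nu w=b(w)+u\ \text{ on }\Gamma, \tag{1.2}$$

$$u\in U^{ad}=\{u\in L_\infty(\Sigma):|u|\le1\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$–boundary $\Gamma$ and outward normal $\nu$, and $\Sigma=(0,T)\times\Gamma$. The data are $T,\lambda>0$, $q\in L_\infty(\Sigma)$ and $w^0\in C(\overline\Omega)$. A control $u\in U^{ad}$ is *feasible* if its state exists and is bounded on $[0,T]\times\overline\Omega$. The minimum is sought in the set $U^f$ of feasible controls.

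Building on Alt [1], Tröltzsch [16] proved local quadratic convergence of the SQP method for (P) with $w^0=0$. He assumed $b,b',b''$ to be bounded and Lipschitz, and named blow-up as the obstacle to local assumptions. Later work, such as [17] and Casas and Mateos [5], [6], weakened the second order conditions. It again starts from a given solution with bounded state.

The control of explosive equations goes back to Lions [12] and was developed by Amann and Quittner [2], [3]. Roughly speaking, their bounds for the state come from the value of a functional containing a sufficiently strong norm of the state or of its final value. For (1.1), no such bound can hold if $b$ grows faster than $w^{(n+3)/(n+1)}$ by a power (see the remark closing section 5). We use the *derivative* of the functional instead, and determine the exact range of growth in which (P) is solvable.

Throughout we assume that $b\in C^3(\mathbb R)$ is bounded below and that, for some $m>1$, $\kappa>0$, $\gamma_0\in(0,1]$,

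$$b^{(i)}(w)=(\kappa w^m)^{(i)}\,(1+O(w^{-\gamma_0}))\quad\text{as }w\to+\infty,\qquad i=0,1,2. \tag{1.4}$$

No convexity or monotonicity is required. The critical exponent is

$$m^*=\frac{n+1}{n-1}.$$

For $m\le m^*$, Theorem 4.3 bounds the state of any feasible control by one directional derivative of $J$. It follows that (P) has a solution whenever $U^f\neq\emptyset$. It also follows that a safeguarded SQP method approaches stationary points from every feasible start. The rate is quadratic if one accumulation point satisfies the second order condition of [16].

For $m>m^*$, Theorem 5.4 gives, for every $\Omega$ and $b$, feasible problems without any stationary control. Their minimizing sequences accumulate only at controls whose states explode exactly at time $T$. For example, with $b(w)=w^2$ all feasible problems are solvable if $n\le3$, but not if $n\ge4$. The positive results include $w^0=0$. The counterexamples use large $w^0$ and large $\lambda$.

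The exponent has a simple explanation. Close to blow-up, a change of the control acts like a shift in time. The derivative of $J$ thus resembles $\int_\Sigma ww_t$, that is, $\frac12\|w(T)\|^2_{L_2(\Gamma)}$. This quantity is scale invariant for $m=m^*$.

We use a Liouville theorem of Quittner [15], combined with rescaling as in Poláčik, Quittner and Souplet [14]. Comparison arguments for $w_t$ are classical, see Friedman and McLeod [8]. They do not apply directly here, since $u$ is only measurable. Section 5 adapts ideas of Bricmont and Kupiainen [4] and Merle and Zaag [13] on stable blow-up for interior sources. The corresponding profile for the uncontrolled boundary flux in a half-space was studied by Harada [10].

## 2 Integral equation and scaling

Put

$$\beta=\frac1{2(m-1)},\qquad \gamma=\min\Big\{2\beta\gamma_0,\ \frac{m-1}4,\ \frac14\Big\}.$$

Then $2\beta m=2\beta+1$, and $m\le m^*$ means $4\beta\ge n-1$. We fix $p>n+1$. The norm of $L_s(\Sigma)$ is $\|\cdot\|_s$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L_2(\Sigma)$. Positive constants $c,C$ never depend on the control.

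Equation (1.2) has a unique maximal continuous weak solution $w=w_u$, which increases with $u$ and $w^0$. Hence $U^f\ne\emptyset$ if and only if $u\equiv-1$ is feasible. As $b$ is bounded below, there is $C_0\ge0$ such that

$$W:=w+C_0\ge1.$$

It depends only on $\Omega$, $b$, $T$ and a lower bound of $w^0$. We fix $c_0\geq0$ so large that

$$0\le b'(w)+c_0\le CW^{m-1},\qquad 0\le b(w)+u+c_0W\le CW^m. \tag{2.1}$$

Let $G$ be the kernel of $\partial_t-\Delta+1$ under the boundary condition $(\partial_\nu+c_0)h=0$. Then $\int_\Omega G\,d\xi'\le1$, and for bounded $t$ and every $L>0$,

$$0\le G(t,\xi,\xi')\le Ct^{-n/2}e^{-c|\xi-\xi'|^2/t},\qquad G(t,\xi,\xi')\ge c_Lt^{-n/2}\ \text{ if }|\xi-\xi'|^2\le Lt. \tag{2.2}$$

For the Neumann kernel these bounds are well known, cf. [9]. By Duhamel's formula, $G$ lies below that kernel by at most $Ct^{(1-n)/2}$. This gives (2.2) for small $t$, and the semigroup property gives the rest.

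The linear problem

$$h_t=\Delta h-h+F,\qquad \partial_\nu h=Vh+g \tag{2.3}$$

with bounded $V$ is equivalent to

$$h(t)=\int_\Omega G(t-t_0)h(t_0)+\int_{t_0}^t\!\int_\Omega G(t-s)F+\int_{t_0}^t\!\int_\Gamma G(t-s)\{(V+c_0)h+g\}. \tag{2.4}$$

For nonnegative data, $h$ is nonnegative and increases with $V$. We call (2.3) with $V=b'(w)$, $F=0$ the *linearized equation with source $g$*. The function $W$ satisfies (2.4) with $F=C_0$ and with $b(w)+u+c_0W$ in the braces.

**Lemma 2.1** *Let $0<r\le1$, $a\in\overline\Omega$ and $\omega(\xi)=(1+|\xi-a|/r)^j$, $0\le j\le3$. Suppose that, on an interval starting at $t_0$ and of length at most $4r^2$,*

$$|V|\le L/r,\qquad |h(t_0)|\le\omega,\qquad |F|\le r^{-2}\omega,\qquad |g|\le r^{-1}\omega .$$

*Then $|h|\le C(L)\,\omega$ on this interval.*

**Proof.** We have $\omega(\xi')\le\omega(\xi)(1+|\xi-\xi'|/r)^j$. By (2.2) and (2.4), the function $f(t)=\max|h(t)|/\omega$ satisfies

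$$f(t)\le C+C(L)\,r^{-1}\int_{t_0}^t(t-s)^{-1/2}f(s)\,ds.$$

Apply the singular Gronwall inequality in the variable $t/r^2$. □

The natural scaling of (1.2) is $\tilde w(t,x)=r^{2\beta}w(t_*+r^2t,a+rx)$. It leads to

$$\tilde w_t=\Delta\tilde w-r^2\tilde w,\qquad \partial_\nu\tilde w=b_r(\tilde w)+r^{2\beta+1}u,\qquad b_r(v)=r^{2\beta+1}b(r^{-2\beta}v). \tag{2.5}$$

On each range $-C_0r^{2\beta}\le v\le M$, assumption (1.4) gives, uniformly as $r\to0$,

$$b_r(v)=\kappa v_+^m+O(r^\gamma),\qquad b_r'(v)=m\kappa v_+^{m-1}+o(1). \tag{2.6}$$

Moreover, $b_r'$ is uniformly Hölder continuous there, with exponent $\min\{1,m-1\}$.

The dilated domains are uniformly smooth, so the local Hölder and Schauder estimates [11] hold uniformly in $r\le1$. We use two consequences, both away from the initial time. First, locally bounded sequences of rescaled solutions with $r\to0$ have subsequences converging locally uniformly to a solution of the limit problem in a half-space or in $\mathbb R^n$. Second, bounded solutions of (2.5) with $u=0$ are bounded in $C^{1+\gamma,2+2\gamma}$.

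## 3 Optimality conditions

For $u\in U^f$ put $M(u)=\max_{[0,T]\times\overline\Omega}W$, and let $U_M=\{u\in U^f:M(u)\le M\}$. Let $z_v$ solve the linearized equation with source $v$ and zero initial value. Let $\varphi_u$ be the trace on $\Sigma$ of the solution of

$$-\varphi_t=\Delta\varphi-\varphi,\qquad\varphi(T)=0,\qquad\partial_\nu\varphi=b'(w_u)\varphi+w_u-q .$$

Then

$$J'(u)v=\langle w_u-q,z_v\rangle+\lambda\langle u,v\rangle=\langle\lambda u+\varphi_u,v\rangle, \tag{3.1}$$

$$J''(u)[v,v]=\lambda\|v\|_2^2+\langle(1+\varphi_ub''(w_u))z_v,z_v\rangle=\langle(\lambda+H_u)v,v\rangle, \tag{3.2}$$

where $H_u$ is the derivative of $u\mapsto\varphi_u$.

**Lemma 3.1** *Let $M$ be fixed.*

(i) *$U_M$ is weak\* compact, and $u\mapsto(w_u,\varphi_u)$ is continuous on $U_M$ from the weak\* to the uniform topology.*

(ii) *There is $\varrho>0$ such that all $u\in U^{ad}$ within $L_p$–distance $\varrho$ of $U_M$ belong to $U_{M+1}$.*

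(iii) *Let $2\le s\le s'\le\infty$ and $1/s-1/s'<1/(n+1)$. As an operator from $L_s$ to $L_{s'}$, $H_u$ is bounded and Lipschitz continuous in $u\in U_M\subset L_p$.*

These facts are standard, since a cut-off of $b$ outside the range of the states leads to the setting of [16]. The exponents in (iii) come from Young's inequality: by (2.2), $G(\cdot,\xi,\cdot)$ is bounded in $L_s(\Sigma)$ for $s<(n+1)/n$.

We introduce

$$\operatorname{gap}(u)=\max_{v\in U^{ad}}J'(u)(u-v),\qquad \chi(u)=J'(u)(u+1)\le\operatorname{gap}(u).$$

A feasible control is *stationary* if $\operatorname{gap}(u)=0$. By Lemma 3.1 (ii), every local solution of (P) is stationary. The second order condition of [16] at a stationary control $u_0$ requires $\alpha_0>0$ with

$$J''(u_0)[v,v]\ge\alpha_0\|v\|_2^2\qquad\text{for all }v\in L_2(\Sigma). \tag{SSC}$$

For $u\in U^f$, the controls $u_s=u-s(1+u)$, $0\le s\le1$, are feasible by comparison. We have $\frac d{ds}J(u_s)=-\chi(u_s)/(1-s)$ for $s<1$, and $\chi(-1)=0$. Let $R(u)$ be the first $u_s$ with $\chi(u_s)\le1$. Then

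$$J(R(u))\le J(u),\qquad\chi(R(u))\le1. \tag{3.3}$$

## 4 Growth up to the critical exponent, a priori estimate

In this section $m\le m^*$ and $U^f\neq\emptyset$. We need the following result [15, Theorem 1]: *If $m>1$ and $(n-2)m<n$, then the problem $v_t=\Delta v$ in $\mathbb R\times\mathbb R^n_+$, $\partial_\nu v=v^m$ on the boundary, has no positive bounded classical solution.* It applies because $(n-2)m^*<n$. The factor $\kappa$ can be scaled away.

**Lemma 4.1** *For all $u\in U^f$ we have $W(t,\xi)\le C(T-t)^{-\beta}$.*

**Proof.** Let $N(t)$ be the maximum of $W$ on $[0,t]\times\overline\Omega$. Suppose that $\max_t(T-t)^\beta N_j(t)\to\infty$ for a sequence of feasible controls, the maximum being attained at $s_j$. All states are uniformly bounded for a short time, so $s_j\ge c$.

We have $N_j(t)<N_j(s_j)$ for $t<s_j$. By the maximum principle, the value $N_j(s_j)$ is therefore attained at a point $(s_j,a_j)$ with $a_j\in\Gamma$. Moreover, $N_j\le2^\beta N_j(s_j)$ up to the time $(s_j+T)/2$.

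Rescale around $(s_j,a_j)$ with $r_j^{-2\beta}=N_j(s_j)$. Both $s_j/r_j^2$ and $(T-s_j)/r_j^2$ tend to infinity. In the limit we obtain a classical solution $v$ in $\mathbb R\times\mathbb R^n_+$ with $\partial_\nu v=\kappa v^m$, $0\le v\le2^\beta$ and $v(0,0)=1$. It is positive by the strong maximum principle, Hopf's lemma and forward uniqueness. This contradicts [15]. □

Let $z=z_{1+u}\ge0$. By Lemma 4.1, $z\le C(\tau)$ on $[0,T-\tau]$ for every $\tau>0$. By (2.1) and (2.4),

$$h(t,\xi)\ge\int_\Omega G(t-s,\xi,\xi')h(s,\xi')\,d\xi'\qquad(s<t,\ \ h=z\text{ or }h=W). \tag{4.1}$$

Suppose that $M(u)\ge M_0:=M(-1)+2$. Lemma 3.1 (ii) gives $\|1+u\|_p\ge\varrho$, hence $\|1+u\|_1\ge c$. For a fixed small $\tau_0$, at least half of this integral comes from $t\le T-2\tau_0$. Thus (2.2) and (2.4) yield

$$z\ge c\quad\text{on }[T-\tau_0,T]\times\overline\Omega. \tag{4.2}$$

Put $r_k=2^{-k}$, $t_k=T-r_k^2$ and $I_k=[t_k,t_{k+1}]$. Given $\delta>0$, call $(t',\xi')\in I_k\times\Gamma$ a *hot point of level $k$* if $W(t',\xi')\ge\delta r_k^{-2\beta}$. The key step is to show that, after a hot point, $z$ is as large as the scaling predicts for $w_t$.

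**Lemma 4.2** *For every sufficiently small $\delta$ there are $c$ and $k_1$ with the following property. If $u\in U^f$, $M(u)\ge M_0$, and $(t',\xi')$ is a hot point of level $k\ge k_1$, then*

$$W(t,\xi)\ge c\,r_k^{-2\beta},\qquad z(t,\xi)\ge c\,r_k^{-2\beta-2}\qquad\text{for }t\in I_{k+1},\ |\xi-\xi'|\le r_k .$$

**Proof.** *Step 1: a substitute for $w_t$.* Let $v_k$ solve the state equation with zero control on $[t_{k-1},t_{k+1}]$, starting from $w(t_{k-1})$. As long as $|v_k-w|\le1$, the difference solves (2.3) with $|V|\le C/r_k$ and $|g|\le1$. Lemma 2.1 shows that, for $k\ge k_0$, $v_k$ exists on the whole interval and

$$|v_k-w|\le Cr_k. \tag{4.3}$$

We take $k_0$ so large that also $t_{k_0}\ge T-\tau_0$ and $k_0\ge2$. Put $\zeta_k=\partial_tv_k$. On $[T-2r_k^2,t_{k+1}]$ the Schauder estimates give

$$r_k^2|\zeta_k|+r_k|\nabla v_k|\le Cr_k^{-2\beta},\qquad|\zeta_k(t)-\zeta_k(s)|\le Cr_k^{-2\beta-2}\big(|t-s|/r_k^2\big)^\gamma. \tag{4.4}$$

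Let $\varepsilon_k=r_k^{-2\beta-2+\gamma}$. Since $\gamma\le2\beta$, we have $r_k^{-2}\le\varepsilon_k$ and $\varepsilon_{k+1}\ge4\varepsilon_k$. Compare $\zeta_k(t_{k+1})$ and $\zeta_{k+1}(t_{k+1})$ with the backward difference quotients of $v_k$ and $v_{k+1}$ of step $r_k^3$. By (4.3) and (4.4),

$$|\zeta_{k+1}(t_{k+1})-\zeta_k(t_{k+1})|\le C\varepsilon_k. \tag{4.5}$$

On $I_k$, $\zeta_k$ solves the linearized equation with source $(b'(v_k)-b'(w))\zeta_k$. As $|b''|\le C/r_k$ on the relevant range, this source is bounded by $Cr_k^{-2\beta-2}\le C\varepsilon_k/r_k$.

*Step 2: growth away from hot points.* Let $E_k$ solve the linearized equation on $I_k$ with zero source and $E_k(t_k)=1$. Then $0\le E_k\le C$ by Lemma 2.1. Call $\xi\in\overline\Omega$ *cold* if no hot point of level $k$ has $|\xi'-\xi|\le Lr_k$. For cold $\xi$, (2.1), (2.2), (2.4) and Lemma 4.1 give

$$E_k(t_{k+1},\xi)\le1+C(\delta^{m-1}+e^{-cL^2})\le2, \tag{4.6}$$

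if $L\ge1$ is fixed large enough and $\delta$ is small.

*Step 3: induction.* We construct $B$ and nondecreasing numbers $A_k$, all independent of $u$, such that

$$\zeta_k(t_k)\le A_kz(t_k)+B\varepsilon_k\quad\text{in }\overline\Omega,\qquad k\ge k_0. \tag{4.7}$$

Since $z$ has a nonnegative source, (4.7) and Step 1 imply

$$\zeta_k\le A_kz+B\varepsilon_kE_k+C_1\varepsilon_k\ \text{ on }I_k,\qquad \zeta_{k+1}\le A_kz+B\varepsilon_kE_k+C_1\varepsilon_k\ \text{ at }t_{k+1}. \tag{4.8}$$

Here $C_1$ does not depend on $A_k$ or $B$, and we set $B=C_1$. The index $k_1$ is determined below, independently of the $A_k$. For $k_0\le k\le k_1$, (4.7) holds with one large value of $A_k$, by (4.2) and (4.4).

Assume (4.7) up to some $k\ge k_1$, and let $(t',\xi')$ be a hot point of level $k$. By (4.3) and (4.4), there is $\mu=\mu(\delta)\in(0,1)$ such that, for $k_1$ large,

$$W(t'',\cdot)\ge\tfrac34\delta r_k^{-2\beta}\quad\text{on }\Omega'=\Omega\cap B(\xi',\mu r_k),\qquad t''=t'-\mu r_k^2 .$$

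By Lemma 4.1 there is $N=N(\delta)\ge2$ with $W(t_{k-N})\le\frac14\delta r_k^{-2\beta}$. We require $k_1\geq k_0+N$. On any subinterval of $I_j$, the increment of $w$ equals $\int\zeta_j\,dt+O(r_j)$. Summing and using (4.8), we find

$$\tfrac12\delta r_k^{-2\beta}\le A_k\int_{t_{k-N}}^{t''}z(s,\cdot)\,ds+C(\delta)\,r_k^{-2\beta+\gamma}\quad\text{on }\Omega'.$$

For $k_1$ large, the last term is at most half of the left-hand side.

Now let $t\in I_{k+1}$, $|\xi-\xi'|\le Lr_k$ and $s\in[t_{k-N},t'']$. Then $\mu r_k^2\le t-s\le4^Nr_k^2$, so $G(t-s,\xi,\cdot)\ge cr_k^{-n}$ on $\Omega'$. Use (4.1) for $W$ with $s=t''$, and average (4.1) for $z$ over $s$. This gives

$$W(t,\xi)\ge cr_k^{-2\beta},\qquad A_kz(t,\xi)\ge cr_k^{-2\beta-2}. \tag{4.9}$$

Consider the last two terms of (4.8) at $t_{k+1}$. At cold points their sum is at most $3B\varepsilon_k\le B\varepsilon_{k+1}$, by (4.6). At all other points it is at most $C\varepsilon_k\le Cr_k^\gamma A_kz(t_{k+1})$, by (4.9). Thus (4.7) holds for $k+1$ with $A_{k+1}=(1+Cr_k^\gamma)A_k$. This sequence is bounded, and (4.9) proves the lemma. □

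**Theorem 4.3** *Let $m\le m^*$. There are constants $c,C>0$ such that every feasible control satisfies*

$$\operatorname{gap}(u)\ge\chi(u)\ge\begin{cases}c\,M(u)^{\,2-(n-1)(m-1)}-C,&m<m^*,\\[2pt] c\,\log M(u)-C,&m=m^*.\end{cases} \tag{4.10}$$

**Proof.** We first show

$$\chi(u)\ge\tfrac12\langle W,z\rangle-C. \tag{4.11}$$

Integrating (2.4) over $\Sigma$ gives $\|z\|_1\le\langle\psi,z\rangle+C$ with $\psi=C\sqrt{T-t}\,W^{m-1}$. By Lemma 4.1, $\psi\le C_2$. Let $\varepsilon>0$. Where $W\ge C_2/\varepsilon$, we have $\psi\le\varepsilon W$. Elsewhere $\psi\le\frac12$, provided that $t\ge T-\tau(\varepsilon)$. For earlier times $z\le C(\varepsilon)$. Hence

$$\|z\|_1\le2\varepsilon\langle W,z\rangle+C(\varepsilon).$$

By (3.1), $\chi(u)\ge\langle W,z\rangle-(C_0+\|q\|_\infty)\|z\|_1-C$, and (4.11) follows. In particular $\chi\ge-C$, so it suffices to consider large $M(u)$.

Next we locate hot points. For $t\in[t_k,T]$, the integral equation gives

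$$W(t)\le\max W(t_k)+C_0r_k^2+Cr_k\max_{[t_k,t]\times\overline\Omega}W^m.$$

Hence there is $\delta_1>0$ such that, for large $k$, the bound $W(t_k)\le\delta_1r_k^{-2\beta}$ implies $W\le2\delta_1r_k^{-2\beta}$ on $[t_k,T]$. Together with Lemma 4.1, it then implies $M(u)\le C_3r_k^{-2\beta}$. Consequently,

$$\max W(t_k)>\delta_1r_k^{-2\beta}\qquad\text{for all large }k\le k^*,$$

where $k^*$ is the last index with $C_3r_k^{-2\beta}<M(u)$.

Fix $N'$ such that Lemma 4.1 gives $W(t_{k-N'})\le\delta_1r_k^{-2\beta}$. By the maximum principle, $W$ exceeds $\delta_1r_k^{-2\beta}$ somewhere on $[t_{k-N'},t_k]\times\Gamma$. Take $\delta\le\delta_1$ in Lemma 4.2. Then any $N'$ consecutive levels between a fixed index and $k^*-1$ include a level $j$ with a hot point. For such $j$,

$$\int_{I_{j+1}}\!\int_\Gamma Wz\ \ge\ c\,r_j^{n+1}\,r_j^{-4\beta-2}=c\,r_j^{\,n-1-4\beta}.$$

If $m=m^*$, the exponent is zero, and there are at least $c\log M(u)$ such levels. If $m<m^*$, we use the last of them. For it, $r_j$ is comparable to $M(u)^{-(m-1)}$. In both cases (4.11) yields (4.10). □

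**Corollary 4.4** *Let $m\le m^*$ and $U^f\ne\emptyset$. There is $M_1$ such that $\chi(u)\le1$ implies $u\in U_{M_1}$. In particular, all stationary controls belong to $U_{M_1}$. Problem (P) has a solution.*

**Proof.** The bound follows from (4.10). By (3.3), $J$ has the same infimum on $U^f$ and on $U_{M_1}$. It is attained on $U_{M_1}$ by Lemma 3.1 (i). □

## 5 Faster growth, nonexistence of stationary points

We construct initial states from which every admissible control leads to strongly localized blow-up. In this section all times lie in $[0,1]$ and all initial states satisfy $w^0\ge-1$. This fixes $C_0$, $c_0$ and $G$. The first two lemmas hold for every $m>1$.

We start from the one-dimensional self-similar solution (cf. Fila and Quittner [7])

$$\Phi(\sigma,s)=c_\kappa\int_0^\infty\rho^{2\beta-1}e^{-\rho^2\sigma-\rho s}\,d\rho=\sigma^{-\beta}\Phi(1,s/\sqrt\sigma),\qquad\sigma>0,\ s\ge0.$$

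The constant $c_\kappa>0$ is chosen so that $-\Phi_s=\kappa\Phi^m$ at $s=0$. For $s\geq0$ we have $\Phi_\sigma+\Phi_{ss}=0$, $\Phi_s<0$, $\Phi_\sigma<0$ and $\Phi_{\sigma\sigma}>0$. We extend $\Phi(1,\cdot)$ to a smooth nonnegative function vanishing on $(-\infty,-1]$, and extend $\Phi$ by the scaling relation. Then

$$|\partial_\sigma^i\partial_s^j\Phi|\le C_{ij}(\sigma+s^2)^{-\beta-i-j/2}. \tag{5.1}$$

For $t<0$ put

$$V_*(t)=m\kappa\,\Phi(-t,0)^{m-1}=V_0/\sqrt{-t},\qquad Z(t,s)=-\Phi_\sigma(-t,s).$$

We write $x=(x',x_n)$ and $\mathbb R^n_+=\{x_n>0\}$.

**Lemma 5.1** *There are $c_*>0$ and $C_*\ge1$, depending only on $n,m,\kappa$, with the following property. Let $0<\theta\le1/4$, $D\geq1$, and let $\hat A$ be a symmetric matrix with $|\hat A|\le2$. Let $e$ be a polynomially bounded solution, for $-1<t\le-\theta^2$, of*

$$e_t=\Delta e+4\Phi_{\sigma\sigma}(-t,x_n)|\hat Ax'|^2\ \text{ in }\mathbb R^n_+,\qquad\partial_\nu e=V_*e,\qquad|e(-1,x)|\le D(1+|x|^3). \tag{5.2}$$

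*Put $\Lambda=c_*\log(1/\theta)$. Then there is a polynomial $\pi(x')$ of degree at most two, with quadratic part $(\Lambda\hat A^2+Q)x'\cdot x'$, where $Q$ is symmetric and $|Q|\le C_*D$, such that*

$$\theta^{2\beta}|e-Z\pi|\le C_*(1+D\theta^\gamma)(1+|x/\theta|^3)\quad\text{at }t=-\theta^2. \tag{5.3}$$

*If $\hat A=0$ and $e(-1)=1$, then $e(-\theta^2)\le C_*\theta^{-2\beta-2}$.*

**Proof.** Consider first $f_t=f_{ss}$ on $s>0$, with $-f_s=V_*f$ at $s=0$. In the variables $\tau=-\log(-t)$, $y=s/\sqrt{-t}$ this reads

$$f_\tau=f_{yy}-\tfrac y2f_y,\qquad -f_y(0)=V_0f(0).$$

The generator is self-adjoint in $L_2(e^{-y^2/4}dy)$, with quadratic form $V_0f(0)^2-\int f_y^2e^{-y^2/4}dy$. It has the eigenfunction $Z(-1,\cdot)>0$ with eigenvalue $\beta+1$. The form is nonpositive on the hyperplane $f(0)=0$. By the min-max principle, the rest of the spectrum is nonpositive.

Suppose $|f(-1,s)|\le1+s^j$ with $j=0$ or $j=3$. Orthogonal projection gives $f=\ell Z+f^\perp$ with a constant $|\ell|\le C$, and $f^\perp$ is bounded in the form domain for $\tau\ge1$. So its trace at $s=0$ is bounded for $\tau\ge1$. For $\tau\le1$ the trace is bounded as in Lemma 2.1. The maximum principle now gives

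$$|f^\perp(t,s)|\le C(1+s^j)\qquad(-1<t<0).$$

This proves the last assertion.

The solution operator of (5.2) is the product of this one-dimensional operator and the heat flow in $x'$. The initial value therefore contributes

$$hZ+O(D(1+|x|^3)),$$

where $h$ solves the heat equation in $x'$ and $|h(-1)|\le CD(1+|x'|^3)$. At $t=-\theta^2$, the second order Taylor polynomial of $h$ at $0$ has coefficients $O(D)$, and the remainder is $O(D|x'|^3)$. Since $Z\le C\theta^{-2\beta-2}$, these errors contribute at most $CD(\theta+\theta^{2\beta})(1+|x/\theta|^3)$ to (5.3).

By scaling, the one-dimensional solution with value $4\Phi_{\sigma\sigma}(-t',\cdot)$ at time $t'$ equals

$$c|t'|^{-1}Z+O(|t'|^{-\beta-2}).$$

Here $c>0$, because $\Phi_{\sigma\sigma}$ and $Z$ are positive. The heat flow turns $|\hat Ax'|^2$ into $|\hat Ax'|^2+2(t-t')\operatorname{tr}\hat A^2$. Integrating the product over $-1<t'<t=-\theta^2$, we see that the source contributes

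$$Z\cdot\big(2c\log(1/\theta)\,|\hat Ax'|^2+\text{const}\big)+O(\theta^{-2\beta-2}|x'|^2+\theta^{-2\beta}).$$

Adding the two contributions gives (5.3). □

From now on $D=2C_*+4$. *Coordinates of scale $r$* are coordinates $x=O(\xi-a)/r$, where $a\in\Gamma$ and the orthogonal matrix $O$ maps $-\nu(a)$ to the $n$-th unit vector $\mathbf e_n$. As $\Gamma$ is smooth and compact,

$$x_n\ge-Cr|x|^2\ \text{ in }\Omega,\qquad|x_n|\le Cr|x|^2,\quad|O\nu+\mathbf e_n|\le Cr|x|\ \text{ on }\Gamma. \tag{5.4}$$

Given $\delta>0$, let $\mathcal S(r,\eta)$ consist of all $f\in C(\overline\Omega)$ such that, for some coordinates of scale $r$ and some symmetric $A$ with $\frac\eta2I\le A\le2\eta I$,

$$|r^{2\beta}f-\Phi(1+Ax'\cdot x',x_n)|\le D\eta^2(1+|x|^3), \tag{5.5}$$

$$r^{2\beta}f\le\delta\quad\text{for }|x|\ge\eta^{-3/5}. \tag{5.6}$$

**Lemma 5.2** *For every $\varepsilon>0$ there is $\theta\in(0,1/4]$, and for every sufficiently small $\delta$ there is $\eta_0>0$, with the following property. Let $\eta\le\eta_0$ and $r^\gamma\le\eta^3$. Let $w$ be the state of a control with $|u|\le1$, and suppose $w(t_0)\in\mathcal S(r,\eta)$, $t_0+r^2\le1$. Then $w$ exists up to $t_1=t_0+(1-\theta^2)r^2$, and:*

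(i) *On $[t_0,t_1]$ we have $w\le C(\theta)r^{-2\beta}$ everywhere, and $w\le2\delta r^{-2\beta}$ for $|x|\ge\eta^{-3/5}$.*

(ii) *The solution of the linearized equation with zero source and value $1$ at $t_0$ is at most $(2\theta)^{-2\beta-2-\varepsilon}$ at $t_1$.*

(iii) *$w(t_1)\in\mathcal S(r',\eta')$, where $\theta/2\le r'/r\le2\theta$ and $1/\eta'=1/\eta+\Lambda$.*

**Proof.** Choose $\theta$ so small that

$$D\theta^\gamma\le1,\quad8C_*D\theta\le1,\quad\Lambda\ge10C_*D,\quad\theta^{2\beta}\le\tfrac14,\quad2C_*\theta^{-2\beta-2}\le(2\theta)^{-2\beta-2-\varepsilon}.$$

Fix $\delta$, and take any sequence of data as in the lemma with $\eta\to0$. It suffices to verify the assertions eventually along a subsequence. Thus we may assume $A/\eta\to\hat A$. Unnamed constants may now depend on $\theta$.

*Step 1: bounds.* Rescale $w$ to a solution $\tilde w$ of (2.5), so that $[t_0,t_1]$ becomes $[-1,-\theta^2]$. Put

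$$\sigma=-t+Ax'\cdot x'+2(t+1)\operatorname{tr}A,\qquad P=\Phi(\sigma,x_n),\qquad e=(\tilde w-P)/\eta^2.$$

Since $\sigma_t-\Delta\sigma=-1$, we have $P_t-\Delta P=-4\Phi_{\sigma\sigma}|Ax'|^2$ for $x_n\ge0$. Also $-\partial_{x_n}P=\kappa P^m$ at $x_n=0$. We use (2.6), (5.1), (5.4) and $r\le r^\gamma\le\eta^3$. As long as $\tilde w\le\Phi(\theta^2,0)+1$, they give

$$\begin{aligned}e_t&=\Delta e-r^2e+4\Phi_{\sigma\sigma}(\sigma,x_n)|Ax'/\eta|^2+O(\eta(1+|x|^2)),\\ \partial_\nu e&=\tilde Ve+O(\eta(1+|x|^2)).\end{aligned} \tag{5.7}$$

Here $\tilde V=\kappa(\tilde w_+^m-P^m)/(\tilde w-P)$ is bounded. Lemma 2.1 yields $|e|\le C(1+|x|^3)$. Using also $\sigma+x_n^2\ge\eta|x|^2/2$, we obtain, uniformly,

$$\tilde w-P=o(1)\ \text{ for }|x|\le2\eta^{-3/5},\qquad P=o(1)\ \text{ for }|x|\ge\tfrac\theta2\eta^{-3/5}. \tag{5.8}$$

Let $\overline w$ solve (2.5) with the same control and $\overline w(-1)=\delta$. For small $\delta$, the integral equation gives $|\overline w-\delta|\le C\delta^m+o(1)\le\delta/2$. By (5.8), $\tilde w<\overline w$ for $\eta^{-3/5}\le|x|\le2\eta^{-3/5}$. By (5.6) and comparison, $\tilde w\le\overline w\le2\delta$ for all $|x|\ge\eta^{-3/5}$.

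We take $2\delta\le\Phi(1,0)$. For $|x|\le2\eta^{-3/5}$ we have $x_n\ge-o(1)$ by (5.4). Hence, everywhere,

$$\max\{\tilde w,P\}\le\Phi(-t,0)+o(1).$$

So the provisional bound on $\tilde w$ is never reached, and (i) follows.

*Step 2: linear growth.* Both $\tilde V$ and $b_r'(\tilde w)$ are at most $V_*(t)+o(1)$. Let $E$ solve the rescaled linear problem with this larger, spatially constant potential, without sources, and with $E(-1)=1$. Translate a maximum point of $E(-\theta^2)$ to the origin and pass to the limit, in a half-space or in $\mathbb R^n$. Lemma 5.1 gives eventually

$$E(-\theta^2)\le2C_*\theta^{-2\beta-2}.$$

This proves (ii).

For fixed $x$ we have $|e(-1,\bar x)|\le4D|x|^3+4D(1+|\bar x-x|)^3$. We estimate the effect of the first term by $E$. For the second term we use Lemma 2.1 centred at $x$, and for the sources in (5.7) we use Lemma 2.1 with $j=2$. Since $8C_*D\theta\le1$, this gives

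$$\theta^{2\beta}|e(-\theta^2,x)|\le|x/\theta|^3+C(1+|x|^2). \tag{5.9}$$

*Step 3: the new profile.* Along a subsequence, $e(-1)$ converges locally weak\*, and $e$ converges locally uniformly for $t>-1$ to a solution of (5.2). Let $\pi$ be its polynomial from Lemma 5.1. At $t=-\theta^2$ put $P'=\Phi(\sigma-\eta^2\pi,x_n)$. Then $(P'-P)/\eta^2$ tends to $Z\pi$ locally uniformly and is bounded by $C(1+|x|^2)$. Using (5.9) outside a large fixed ball and (5.3) inside, we obtain

$$\theta^{2\beta}|\tilde w-P'|\le(2C_*+2)\,\eta^2(1+|x/\theta|^3). \tag{5.10}$$

Completing the square gives

$$\sigma-\eta^2\pi=\tilde\theta^2+A'(x'-x_0')\cdot(x'-x_0'),\qquad A'=A-\eta^2(\Lambda\hat A^2+Q),$$

with $\tilde\theta\to\theta$ and $x_0'=O(\eta)$. Furthermore,

$$A'^{-1}-A^{-1}\to\Lambda I+\hat A^{-1}Q\hat A^{-1},\qquad|\hat A^{-1}Q\hat A^{-1}|\le4C_*D\le\tfrac25\Lambda.$$

Hence eventually $\frac\Lambda2I\le A'^{-1}-A^{-1}\le2\Lambda I$, which implies $\frac{\eta'}2I\le A'\le2\eta'I$.

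Take coordinates $y$ of scale $r'=\tilde\theta r$, centred at the boundary point over $x_0'$. They can be chosen so that $y=(x-(x_0',0))/\tilde\theta+O(r(1+|x|))$. Then

$$\tilde\theta^{2\beta}P'=\Phi(1+A'y'\cdot y',y_n)+O(r(1+|y|)).$$

As $r\le\eta^3$ and $\eta'/\eta\to1$, (5.10) implies (5.5) at the new scale. If $|y|\ge\eta'^{-3/5}$, then $|x|\ge\frac\theta2\eta^{-3/5}$, so $\tilde w\le2\delta$ by Step 1. Since $2\tilde\theta^{2\beta}\le1$, (5.6) holds as well. □

Denote by $T^*(u)$ the blow-up time of $w_u$. Recall that $z_1$ solves the linearized equation with source $1$ and zero initial value.

**Lemma 5.3** *Let $m>m^*$. There are a nonempty open set $\mathcal O\subset C(\overline\Omega)$ and a constant $C$ such that, for all $w^0\in\mathcal O$ and all $|u|\le1$,*

$$T^*(u)<1,\qquad W\le C(T^*(u)-t)^{-\beta},\qquad\int_0^{T^*(u)}\!\!\int_\Gamma Wz_1\,dS\,dt\le C.$$

**Proof.** Put $\varepsilon=\frac14\min\{1,\frac{n-1}4-\beta\}>0$ and take $\theta$ from Lemma 5.2. The number $\delta$ is fixed below, in dependence on $\Omega$, $b$ and $\varepsilon$ only. Choose $\eta_0$ small, with $(1+\Lambda\eta_0)^3\le2^\gamma$. Choose $r_0\le1/2$ with $r_0^\gamma\le\eta_0^3$ and $C_0\le\delta r_0^{-2\beta}$. Let $\mathcal O$ be the open unit ball around the function

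$$r_0^{-2\beta}\Phi(1+\eta_0|x'|^2,x_n),$$

written in some coordinates of scale $r_0$. For small $\eta_0$ we have $\mathcal O\subset\mathcal S(r_0,\eta_0)$.

The condition $r^\gamma\le\eta^3$ passes from $(r,\eta)$ to $(r',\eta')$. We may therefore iterate Lemma 5.2. This produces scales $r_k$, times $t_k$ with $t_{k+1}-t_k=(1-\theta^2)r_k^2$, and numbers $\eta_k$ with $1/\eta_k=1/\eta_0+k\Lambda$. By (5.5) at $x=0$, $\max w(t_k)\to\infty$. Hence $T^*(u)=\lim t_k<1$.

Write $\tau=T^*(u)-t$. On $[t_k,t_{k+1}]$ we have $cr_k^2\le\tau\le2r_k^2$, and $1/\eta_k\le C(1+|\log\tau|)$. Assertion (i) gives $W\le C\tau^{-\beta}$. It also gives $W\le3\cdot2^\beta\delta\tau^{-\beta}$ on $\Gamma\setminus\Gamma(t)$, for a set $\Gamma(t)$ of surface measure

$$|\Gamma(t)|\le C(r_k\eta_k^{-3/5})^{n-1}\le C\tau^{(n-1)/2-2\varepsilon}.$$

By (ii) and Lemma 2.1,

$$\max z_1(t_{k+1})\le(r_k/r_{k+1})^{2\beta+2+\varepsilon}\max z_1(t_k)+Cr_k.$$

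It follows that $z_1\le C\tau^{-\beta-1-\varepsilon}$.

Let $(h,\alpha)$ be $(W,\varepsilon)$ or $(z_1,1-2\varepsilon)$, and put $f(t)=\|h(t)\|_{L_2(\Gamma)}$. The preceding bounds and $\frac{n-1}4-\beta\ge4\varepsilon$ give

$$\|W^{m-1}h\|_{L_2(\Gamma(t))}\le C\tau^{-1/2-\alpha}.$$

By (2.2), $G(t)$ has norm at most $Ct^{-1/2}$ on $L_2(\Gamma)$. Therefore (2.1) and (2.4) yield

$$f(t)\le C+\int_0^t(t-s)^{-1/2}\Big\{C_4\,\delta^{m-1}\tau(s)^{-1/2}f(s)+C\tau(s)^{-1/2-\alpha}\Big\}ds,$$

where $C_4$ depends only on $\Omega$ and $b$. With Euler's Beta function,

$$\int_{-\infty}^t(t-s)^{-1/2}\tau(s)^{-1/2-\alpha}ds=\mathrm B(\tfrac12,\alpha)\,\tau(t)^{-\alpha}.$$

Fix $\delta$ so that $C_4\delta^{m-1}\mathrm B(\frac12,\alpha)\le\frac12$ for both values of $\alpha$. Taking the supremum of $\tau^\alpha f$ over compact time intervals, we obtain $f\le C\tau^{-\alpha}$. Thus $\int_\Gamma Wz_1\,dS\le C\tau^{-1+\varepsilon}$, which is integrable. □

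**Theorem 5.4** *Let $m>m^*$ and $w^0\in\mathcal O$. Then $T^*(0)<T^*(-1)$. For every $T$ strictly between these times there is $\lambda_0$ such that, for all $q\in L_\infty(\Sigma)$ and $\lambda\ge\lambda_0(1+\|q\|_\infty)$:*

(i) *(P) has feasible controls, but no stationary control, and hence no local or global solution.*

(ii) *The state of every weak\* limit of a minimizing sequence blows up exactly at time $T$.*

**Proof.** At a small time $s>0$, the states of the constant controls $0$ and $-1$ satisfy $w_{-1}(s)<w_0(s)$ on $\overline\Omega$. Hence $w_{-1}(s+h)\le w_0(s)$ for some $h>0$. By comparison, $T^*(-1)\ge T^*(0)+h$. For $T$ as in the theorem, $-1$ is feasible.

By Lemma 5.3, all feasible controls satisfy $W\le C(T-t)^{-\beta}$. Apply Lemma 3.1 (i) on shorter horizons. It shows that every weak\* limit $u$ of feasible controls has $T^*(u)\ge T$, and that the states converge locally uniformly for $t<T$. Since $T^*(0)<T$, it follows that $\|u\|_2\ge c$ on $U^f$.

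If $u$ is stationary, then $J'(u)u\le0$. As $|z_u|\le z_1$, (3.1) and Lemma 5.3 give

$$\lambda c^2\le\lambda\|u\|_2^2\le\langle|w_u-q|,z_1\rangle\le C(1+\|q\|_\infty).$$

This is impossible for large $\lambda_0$, which proves (i).

Let $u$ be a weak\* limit of a minimizing sequence. If $u$ were feasible, it would be optimal by Fatou's lemma and weak lower semicontinuity, contrary to (i). Hence $T^*(u)=T$. □

*Remark.* Let $(n+3)/(n+1)<m\le m^*$. For small $\varepsilon>0$, the estimate of $W$ in the proof of Lemma 5.3 holds with $\alpha=\beta-\frac{n-1}4+\varepsilon<\frac12$. So $J$ is bounded on $U^f$ for the initial states constructed there. If $T^*(0)<T<T^*(-1)$, then $U^f$ is a nonempty, proper, relatively open subset of $U^{ad}$, so it equals none of the closed sets $U_M$. Thus the value of $J$ does not bound the state, although its derivative does.

## 6 Convergence of the SQP–method

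We use the SQP method in which state and adjoint state are recomputed from the control, as in [5]. It has three safeguards. The first two are customary. The third is the map $R$ of section 3.

**(SQP):** Choose $u\in U^f$, for instance $u\equiv-1$, and put $u_1=R(u)$. Given $u_k$, stop if it is stationary. Otherwise:

1. Put $\omega_k=\min\{1,\operatorname{gap}(u_k)\}$. Let $\mu_k\ge0$ be minimal with $J''(u_k)+\mu_kI\ge\omega_kI$. Compute the unique solution $d_k$ of
$$J'(u_k)d+\tfrac12J''(u_k)[d,d]+\tfrac{\mu_k}2\|d\|_2^2=\min!,\qquad u_k+d\in U^{ad}. \tag{QP}$$
2. Take the largest $s_k\in\{1,\frac12,\frac14,\dots\}$ such that $u_k+s_kd_k$ is feasible and $J(u_k+s_kd_k)\le J(u_k)+\frac14s_kJ'(u_k)d_k$.
3. Put $u_{k+1}=R(u_k+s_kd_k)$.

For $\mu_k=0$, (QP) is the subproblem of [16], taken at $u_k$ with its state and multiplier.

**Lemma 6.1** *For every $m>1$ the method is well defined. Let an infinite subsequence of iterates lie in some $U_M$. Then $\operatorname{gap}(u_k)\to0$ along it, it is relatively compact in $L_p$, and its accumulation points are stationary.*

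**Proof.** Let $u_k\in U_M$, and let $v$ attain the maximum defining $\operatorname{gap}(u_k)$. By Lemma 3.1, the Hessian of (QP) is bounded. Testing (QP) with $d=s(v-u_k)$, $s=c\,\omega_k$, gives $J'(u_k)d_k\le-c\,\omega_k^2$.

As $|d_k|\le2$, Lemma 3.1 shows that, for $s\le c$, we have $u_k+sd_k\in U_{M+1}$ and

$$J(u_k+sd_k)\le J(u_k)+sJ'(u_k)d_k+Cs^2.$$

Hence $s_k\ge c\,\omega_k^2$. By (3.3), $J(u_{k+1})\le J(u_k)-c\,\omega_k^4$, with $c$ depending on $M$. Since $J\geq0$ decreases along the whole sequence, the gap tends to zero along the subsequence.

Let $\hat u_k$ be the pointwise projection of $-\varphi_{u_k}/\lambda$ onto $[-1,1]$. Then

$$\lambda\|u_k-\hat u_k\|_2^2\le J'(u_k)(u_k-\hat u_k)\le\operatorname{gap}(u_k).$$

By Lemma 3.1 (i), the $\hat u_k$ are relatively compact in $C(\overline\Sigma)$. This gives compactness in $L_p$. Limits are stationary by continuity of the gap. □

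**Theorem 6.2** *Let $m\le m^*$ and $U^f\ne\emptyset$. For every feasible start, all iterates of (SQP) lie in $U_{M_1}$. Either the method stops at a stationary control, or $\{u_k\}$ is relatively compact in $L_p$ and all its accumulation points are stationary. If an accumulation point $u_0$ satisfies (SSC), then $u_k\to u_0$ uniformly. In this case, for all large $k$, we have $\mu_k=0$, $u_{k+1}=u_k+d_k$, and*

$$\|u_{k+1}-u_0\|_\infty\le C\|u_k-u_0\|_p^2. \tag{6.1}$$

**Proof.** By (3.3) and Corollary 4.4, the iterates lie in $U_{M_1}$, so Lemma 6.1 applies. The local analysis follows the bootstrapping idea of [16].

Let $u=u_k$ be close to $u_0$ in $L_p$. Then $J''(u)\ge\frac{\alpha_0}2I$ and the gap is small, so $\mu_k=0$. Put

$$v=u+d_k-u_0,\qquad \rho=\varphi_u+H_u(u_0-u)-\varphi_{u_0}.$$

Lemma 3.1 gives $\|\rho\|_\infty\le C\|u-u_0\|_p^2$. Adding the variational inequalities for $u+d_k$ and $u_0$, we get $J''(u)[v,v]\le-\langle\rho,v\rangle$. Thus $\|v\|_2\le C\|\rho\|_\infty$. The corresponding projection formulas give

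$$\lambda|v|\le|H_uv|+|\rho|.$$

Finitely many applications of Lemma 3.1 (iii) yield $\|v\|_\infty\le C\|\rho\|_\infty$. In particular, $\|d_k\|_p$ is small.

The variational inequality of (QP) also gives $J''(u)[d_k,d_k]\le-J'(u)d_k$. By continuity and coercivity of $J''$, as $u\to u_0$,

$$J(u+d_k)-J(u)\le J'(u)d_k+\tfrac12(1+o(1))J''(u)[d_k,d_k]\le\tfrac14J'(u)d_k.$$

So $s_k=1$. Since $\chi(u_0)\le0$, we have $\chi(u+d_k)\le1$, and $R$ leaves $u+d_k$ unchanged. This proves (6.1) for $u_k$ near $u_0$, and induction completes the proof. □

**Corollary 6.3** *Let $m\le m^*$ and $U^f\ne\emptyset$. Suppose that $b$ is convex and $q\le w_{-1}$ on $\Sigma$. Then (P) has a unique solution. From every feasible start, (SQP) reaches it or converges to it quadratically.*

**Proof.** Convex combinations of states are supersolutions, so $U^f$ is convex. From $w_u\ge q$ we get $\varphi_u\ge0$. Hence $J''\ge\lambda I$ on $U^f$ by (3.2), and Theorem 6.2 applies. □

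For convex $b$ with $m>m^*$, Theorem 5.4 includes problems of this kind, for example $q\equiv-C_0$. Thus even uniform coercivity of $J''$ on all of $U^f$ cannot replace the growth restriction. We collect the results.

**Theorem 6.4** *Let $\Omega$ and $b$ satisfy the assumptions of section 1. The following statements are equivalent.*

(a) *$m\le(n+1)/(n-1)$.*

(b) *For all data $T,\lambda,q,w^0$ with $U^f\ne\emptyset$, problem (P) has a solution.*

(c) *For all such data, (P) has a stationary control.*

(d) *For all such data and every feasible start, the states generated by (SQP) are uniformly bounded.*

*For the data of Theorem 5.4, $\max w_{u_k}\to\infty$ from every feasible start.*

**Proof.** By Corollary 4.4 and Theorem 6.2, (a) implies (b) and (d). Clearly (b) implies (c), and (d) implies (c) by Lemma 6.1. By Theorem 5.4, (c) implies (a). For the data of that theorem the method cannot stop, and Lemma 6.1 excludes any subsequence with bounded states. □

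The failure for $m>m^*$ is not caused by the safeguards. For the data of Theorem 5.4, the undamped method of [16] cannot converge in $C(\overline\Sigma)\times L_p\times L_p$ from any starting point, because its limit would provide a stationary control.
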